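# Local Compensation at the Serial Step Size: A Stability Dichotomy for Least Squares and the Tight Disagreement Cost of Lossless Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Overlapped variants of Local SGD keep computing while the previous update is being averaged. They are usually analyzed with a step size η = O(1/(LK)), where L is the smoothness constant and K is the number of local steps. We study step sizes of order 1/L, with one round of latency and a unit server step. (1) For least squares with a common minimizer, we prove a dichotomy in the compensation weight γ ∈ [0,1] of LOSP. Every γ strictly between 0 and 1 is stable for all K when ηL ≤ γ(1−γ)/16. The endpoints, OSP and CoCoD-SGD, diverge in mean square on every noiseless Gaussian regression problem of condition number at least 4, from almost every starting point, once K passes an explicit threshold. (2) We bound the displacement of a local SGD run independently of K, provided the Hessian stays within a factor κ of a fixed, arbitrarily ill-conditioned matrix. For convex losses with a common minimizer, this gives stability under arbitrary worker speeds: for LOSP if κ < 4, and for a damped rule if κ is finite. (3) For identical workers on a convex loss, we determine the cost of lossless overlap, in which the average model receives every update at once. The optimal worst-case squared disagreement is Θ(η²Kσ²χ), where σ² is the gradient variance and χ = min{√κ, ηLK} ≥ 12. The damped rule attains it, and the lower bound covers nonlinear rules with unlimited memory.**

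***Index Terms*—Overlap Synchronization Parallel, Local Compensation, Local SGD, Mean-Square Stability, Lower Bounds**

## I. Introduction

Distributed training over a slow network is commonly organized in rounds. Each of $P$ workers takes $K$ steps of Stochastic Gradient Descent (SGD), and a parameter server averages the results. In blocking Local SGD, the workers are idle during the averaging. Overlapped methods remove this idle time by starting the next round from a model that is one round old.

Wang et al. [1] proposed LOSP, in which a worker corrects the stale model by a fraction $\gamma$ of its own last update. The choice $\gamma=0$ is OSP [2], and $\gamma=1$ is CoCoD-SGD [3]. In their experiments, intermediate values work well, OSP loses accuracy, and CoCoD-SGD diverges when $K$ is large. Their theory does not explain this, since its bound is best at $\gamma=0$.

That theory also requires $\eta LK\le1$. A whole round then moves about as far as one gradient step of size $1/L$. Blocking Local SGD has no such restriction on a shared convex loss [4], [5]. It can use the *serial step size*, by which we mean a step size of order $1/L$ that does not depend on $K$.

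We ask when overlapped training can use the serial step size, and at what cost. The difficulty is that a round is no longer a small perturbation of the identity. It can erase some directions of the error and rotate others while a correction is still in transit.

Our contributions are the following.

- **Compensation must be partial.** On least squares with a common minimizer, LOSP is stable for every $K$ whenever $0<\gamma<1$ and $\eta L\le\gamma(1-\gamma)/16$ (Theorem 1). OSP and CoCoD-SGD diverge in mean square on Gaussian regression with condition number at least 4. This happens at every fixed step size once $K$ is large enough, although their expected iterates converge (Theorem 2).
- **Stability extends beyond quadratics.** We prove an inequality for local SGD runs whose constant depends on how much the Hessian varies, but not on $K$ or on the condition number (Lemma 8). For convex losses with a common minimizer and suitably bounded Hessian variation, it gives stability under arbitrary stragglers (Theorem 3).
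- **The disagreement cost of lossless overlap is determined up to constants.** For identical convex workers, a damped rule multiplies the disagreement bound of blocking Local SGD by $O(1+\min\{\sqrt\kappa,\eta LK\})$ (Theorem 4). No lossless rule does better in the worst case (Theorem 6). The upper bound extends to weakly convex losses and gives linear speedup there (Corollary 5).

Section II discusses earlier work and Section III fixes the model. Section IV describes the synchronization rules, and Section V states the results. Section VI relates them to reported experiments, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

Blocking Local SGD is well understood at large step sizes. Stich [4] and Woodworth et al. [5] treat convex losses, and Luo et al. [6] treat weakly convex ones. Averaging resets the disagreement between workers in every round, which an overlapped method cannot do.

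Many methods hide communication behind local steps. Besides [1]–[3], they include the anchor model of Wang et al. [7], delayed gradient averaging [8], eager updates [9], overlapping decentralized SGD [10], LOSCAR-SGD [11] and LACCO [12]. The recent convergence theorem of [12] requires $\eta LK\le1/30$. We know of no earlier guarantee for LOSP at a step size independent of $K$, and of no divergence theorem for OSP or CoCoD-SGD on least squares. Our damped rule can be viewed as the scheme of [10] with a lazy averaging matrix. We therefore claim its tuning, analysis and optimality, not the rule itself.

Our proofs use several known ideas. Delayed SGD on quadratics is analyzed in [13], and second-moment recursions for least squares are standard [14]. Lemma 9 and Theorem 3 follow the multiplier and passivity method of control theory [15], [16]. Assumption 2 is a global form of Hessian stability [17].

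Local updates have also been studied as compositions of averaged operators [18]. The general composition rule [19] gives a constant that degenerates as $K$ grows, and Lemma 8 removes this dependence. Our lower bound drags a vector with slowly rotating contractions, as in constructions for products of projections [20]. It also prescribes Hessians along a trajectory, an idea that Attia and Koren [21] used for Nesterov's method.

## III. Problem Definition and Preliminaries

There are $P\ge2$ workers, and worker $i$ holds a twice continuously differentiable loss $F_i$ on $\mathbb R^d$. A stochastic gradient at $v$ is $\nabla F_i(v)+\xi$. It uses a fresh independent sample, and $\xi$ has mean zero. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $N$ | Number of rounds |
| $K_t^i$ | Local steps of worker $i$ in round $t$ |
| $T$ | Average total number of steps, $\frac1P\sum_{t<N}\sum_iK_t^i$ |
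| $\omega_t$ | Global model available at the start of round $t$ |
| $y_t^i,\ u_t^i$ | First and last local model of round $t$ |
| $\Delta_t^i$ | Local update $y_t^i-u_t^i$ |
| $\gamma,\ \beta$ | Compensation weight and damping weight |
| $\kappa$ | Relative condition number (Assumption 2) |

In round $t$, worker $i$ runs
$$v_{t,0}^i=y_t^i,\qquad v_{t,k+1}^i=v_{t,k}^i-\eta\big(\nabla F_i(v_{t,k}^i)+\xi_{t,k}^i\big),\qquad u_t^i=v^i_{t,K_t^i}.\tag{1}$$
The numbers $K_t^i$ do not depend on the samples. Meanwhile the server processes the updates of the previous round:
$$\omega_{t+1}=\omega_t-\frac1P\sum_i\Delta_{t-1}^i .\tag{2}$$
We start from $y_0^i=\omega_0$ and $\Delta_{-1}^i=0$. As in [1], the server step in (2) equals one. Smaller server steps discard part of each update and are not studied here.

A symbol without a worker index denotes the tuple over all workers. For tuples we write
$$\langle p,q\rangle=\frac1P\sum_i\langle p^i,q^i\rangle,\qquad \bar p=\frac1P\sum_ip^i,\qquad \tilde p=p-\bar p .$$
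Thus $\|p\|^2=\|\bar p\|^2+\|\tilde p\|^2$. We also write $\|p\|_A^2=\langle p,Ap\rangle$.

## IV. The Framework of Partial and Damped Compensation

### A. Partial Compensation

LOSP starts the next round from
$$y_{t+1}^i=\omega_{t+1}-\gamma\Delta_t^i .\tag{3}$$

Consider a scalar quadratic with curvature $\lambda$, minimizer $0$ and no noise. Then $\Delta=qy$ with $q=1-(1-\eta\lambda)^K$. The average over workers has characteristic polynomial
$$z^2-(1-\gamma q)z+(1-\gamma)q,$$
and differences between workers are multiplied by $-\gamma q$ in each round.

As $K$ grows, $q$ tends to one. For $\gamma=0$ the average approaches an undamped oscillation of period six. For $\gamma=1$ the differences approach one of period two. We show that sampling noise destabilizes both oscillations, whereas every intermediate $\gamma$ retains enough damping.

### B. Lossless Overlap

We call an overlap rule *lossless* if
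$$y_{t+1}^i=u_t^i+m_t^i,\qquad \sum_im_t^i=0,\tag{4}$$
where $m_t$ is any possibly randomized function of everything the workers observed before round $t$. Under (4), the average of the local models receives each update at once and in full, as it does in Local SGD with zero latency.

The form (4) is forced by this property. When round $t$ ends, worker $i$ has seen only its own data from that round. If the average is to be preserved whatever those data are, its correction cannot depend on them.

We study the following lossless rule, which we call Damped Overlap Synchronization Parallel (DOSP):
$$y_{t+1}^i=u_t^i-\beta\,(y_t^i-\omega_{t+1}),\qquad 0<\beta<1 .\tag{5}$$
By induction $\bar y_t=\omega_{t+1}$. Each worker thus removes a fraction $\beta$ of its last known deviation from the average. Setting $\beta=1$ would give CoCoD-SGD.

### C. Algorithm Description

Algorithm 1 shows both methods. They exchange the same messages.

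> **Algorithm 1: LOSP and DOSP**
>
> **Input:** $\omega_0$, step size $\eta$, and weight $\gamma$ or $\beta$
>
> **Worker $i$, round $t=0,1,\dots$:**
> 1. *Communication thread:* send $\Delta_{t-1}^i$ and receive $\omega_{t+1}$.
> 2. *Computation thread, concurrently:* run (1) and set $\Delta_t^i=y_t^i-u_t^i$.
> 3. Form $y_{t+1}^i$ by (3) for LOSP, or by (5) for DOSP.
>
> **Server, round $t$:** collect the $\Delta_{t-1}^i$, apply (2), and broadcast $\omega_{t+1}$.

## V. Theoretical Analysis

### A. Assumptions

Each result states which assumptions it uses.

**Assumption 1.** *We have $0\preceq\nabla^2F_i\preceq LI$, and the $F_i$ have a common minimizer $\omega_\star$. The noise at $v$ satisfies*
$$\mathbb E\|\xi\|^2\le\sigma^2+L\langle\nabla F_i(v),v-\omega_\star\rangle .$$

Well-specified linear regression with Gaussian features of covariance $H_i$ satisfies this with $L=2\max_i\operatorname{tr}H_i$. The $H_i$ may be singular and need not commute, so that no worker can learn $\omega_\star$ alone. Under Assumption 1 we write
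$$B=\|\omega_0-\omega_\star\|,\qquad \mathcal L_N=\frac1P\sum_{t<N}\sum_i\sum_{k<K_t^i}\mathbb E\big[F_i(v_{t,k}^i)-F_i(\omega_\star)\big].$$
The average local excess loss is $\mathcal L_N/T$.

**Assumption 2.** *Let $\rho\ge0$ and $\kappa\in(1,\infty]$. We have $0\preceq\nabla^2F_i+\rho I\preceq LI$. If $\kappa<\infty$, there are also fixed matrices $H_i\succeq0$ such that*
$$H_i\preceq\nabla^2F_i(v)+\rho I\preceq\kappa H_i\quad\text{for all }v .$$

The number $\kappa$ measures how much the Hessian varies, not how ill-conditioned it is. A convex quadratic admits every $\kappa>1$. A generalized linear model admits $\kappa$ if the second derivative of its scalar loss stays in an interval $[c,\kappa c]$ with $c>0$. Every $L$-smooth convex loss is covered by $\rho=0$ and $\kappa=\infty$.

### B. A Dichotomy for Least Squares

**Theorem 1.** *(LOSP, quadratic losses) Let Assumption 1 hold with quadratic $F_i$, and let $K_t^i=K^i$. Define $Q_i=I-(I-\eta\nabla^2F_i)^{K^i}$ and $\bar Q=\frac1P\sum_iQ_i$. Let $0<\gamma<1$, put $\theta=\gamma(1-\gamma)$, and suppose $\eta L\le\theta/16$. Then, for an absolute constant $C$,*
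$$\sum_{t<N}\mathbb E\|\omega_t-\omega_\star\|_{\bar Q}^2+\eta\mathcal L_N\le\frac C\theta\big(B^2+\eta^2\sigma^2T\big).\tag{6}$$
*If also $\sigma=0$ and $\mu=\lambda_{\min}(\bar Q)>0$, then*
$$\mathbb E\|\omega_t-\omega_\star\|^2\le\frac{C}{\theta\mu}\,e^{-\theta\mu t/C}B^2 .\tag{7}$$

Proof: See Appendix B. ∎

The expected error of blocking Local SGD after $t$ rounds is $(I-\bar Q)^t(\omega_0-\omega_\star)$. For fixed $\gamma$ and $\mu\le1/2$, the exponent in (7) therefore matches that of the blocking method up to a constant.

The next theorem shows that the endpoints really fail.

**Theorem 2.** *(OSP and CoCoD-SGD, Gaussian regression) Let every worker take $K$ steps per round with gradients $zz^\top(v-\omega_\star)$, where $z\sim\mathcal N(0,H)$. Suppose $H$ has eigenvalues $\lambda_1\ge4\lambda_2>0$ with multiplicities $n_1,n_2$, and $\omega_0-\omega_\star$ is not orthogonal to the eigenspace of $\lambda_1$. Let $0<\eta\le1/(2\operatorname{tr}H)$ and*
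$$\eta\lambda_1K\ge2\ln\frac{512P}{n_1n_2(\eta\lambda_2)^2}.\tag{8}$$
*Put $\nu=\frac1{64}n_1n_2(\eta\lambda_2)^2(1-\eta\lambda_2)^{2K}$. For $\gamma=0$ and for $\gamma=1$, there is $c_0>0$ such that for all $t\ge2$,*
$$\mathbb E\|\omega_{2t}-\omega_\star\|^2+\mathbb E\|\omega_{2t+1}-\omega_\star\|^2\ge c_0\Big(1+\frac\nu{3P}\Big)^t .$$

Proof: See Appendix C. ∎

Theorems 1 and 2 give a dichotomy for $\gamma\in[0,1]$. A positive step size $c/L$ that gives mean-square stability for all $K$, on all quadratic problems satisfying Assumption 1 with $\sigma=0$, exists if and only if $0<\gamma<1$.

The growth in Theorem 2 is slow when $\eta\lambda_2K$ is large, but it need not be slow. Suppose $\eta\lambda_2K$ and $\eta\operatorname{tr}H$ are of constant order, and both eigenspaces carry a constant share of the trace. Then $\nu$ is of order $\lambda_2/\lambda_1$, and (8) only requires $\lambda_1/\lambda_2$ to be a large enough multiple of $\log P$.

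### C. Non-Quadratic Losses and Stragglers

**Theorem 3.** *(Arbitrary local step counts) Let Assumption 1 hold, and let Assumption 2 hold with $\rho=0$ and $\kappa<\infty$. Define*
$$\tau=\max\{2-2\gamma,\ 2\gamma-1\}\ \text{ for LOSP with }\gamma\in[0,1],\qquad \tau=\frac\beta{1-\beta}\ \text{ for DOSP}.$$
*If $\tau\sqrt\kappa<1$, there is a constant $C$, depending only on $\kappa$ and on $\gamma$ or $\beta$, with the following property. For all $\eta\le1/(CL)$ and all $(K_t^i)$,*
$$\sum_{t<N}\mathbb E\|y_t-\omega_{t+1}\|^2+\eta\mathcal L_N\le C\big(B^2+\eta^2\sigma^2T\big).\tag{9}$$

Proof: See Appendix D. ∎

Unlike [1], this needs no bound on the maximum or the variance of the $K_t^i$. LOSP with $\gamma=3/4$ is covered whenever $\kappa<4$, and on quadratics every $\gamma\in(1/2,1)$ is covered. DOSP is covered for every finite $\kappa$ by taking $\beta<1/(1+\sqrt\kappa)$.

### D. The Cost of Lossless Overlap

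In this subsection the workers are *identical*: $F_i=F$, $K_t^i=K$, and $\mathbb E\|\xi\|^2\le\sigma^2$. Put
$$\chi=\min\{\sqrt\kappa,\ \eta LK\}.$$
For convex $F$ and $\eta L\le1$, blocking Local SGD keeps any two workers within mean squared distance $2\eta^2K\sigma^2$, by Lemma 7. Lossless overlap costs a further factor of order $1+\chi$.

**Theorem 4.** *(DOSP, upper bound) Let the workers be identical, and let Assumption 2 hold. Suppose*
$$\eta L\le1,\qquad \beta\le\frac1{2\chi+10},\qquad \eta\rho K\le\frac\beta3 .$$
*Then for all $t,k,i,j$,*
$$\mathbb E\|v_{t,k}^i-v_{t,k}^j\|^2\le\frac{4\eta^2K\sigma^2}\beta .\tag{10}$$

Proof: See Appendix E. ∎

**Corollary 5.** *Under the conditions of Theorem 4, let $\delta_F=F(\omega_0)-\inf F$ and $\Gamma=\sup_{v,v'}\|\nabla^2F(v)-\nabla^2F(v')\|\le L$. Then*
$$\frac1{NK}\sum_{t<N}\sum_{k<K}\mathbb E\|\nabla F(\bar v_{t,k})\|^2\le\frac{2\delta_F}{\eta NK}+\frac{\eta L\sigma^2}P+\frac{2\eta^2\Gamma^2K\sigma^2}\beta .\tag{11}$$
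*For finite $\kappa$, with $\beta=1/(2\sqrt\kappa+10)$ and a suitable $\eta$, the right side is*
$$O\left(\frac{L\delta_F}{KN}+\frac{\rho\sqrt\kappa\,\delta_F}N+\sqrt{\frac{L\delta_F\sigma^2}{PKN}}+\Big(\frac{\sqrt\kappa\,\Gamma^2\sigma^2\delta_F^2}{KN^2}\Big)^{1/3}\right).\tag{12}$$

Proof: See Appendix E. ∎

Under the restriction $\eta LK\le1$ of [1], the first term of (11) is at least $2L\delta_F/N$, however large $K$ is. In (12), every term containing $L$ decreases with $K$.

For example, let $F$ be a convex quadratic plus a possibly non-convex function whose Hessian has norm at most $\rho_0$. Then Assumption 2 holds with $\kappa=3$ and $\rho=2\rho_0$, and $\Gamma\le2\rho_0$. For large $K$, the number of rounds is governed by $\rho_0$ instead of $L$.

Finally, the dependence on $\chi$ in Theorem 4 cannot be improved.

**Theorem 6.** *(All lossless rules, lower bound) Let $\eta L\le1$, $\sigma>0$, $\chi\ge12$ and $N\ge\chi$. For every rule of the form (4), there is an instance with identical workers on $\mathbb R^3$ that satisfies Assumption 2 with $\rho=0$ and has*
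$$\max_{t\le N}\ \max_{i,j}\ \mathbb E\|y_t^i-y_t^j\|^2\ge\frac{\eta^2K\sigma^2\chi}{1000}.\tag{13}$$

Proof: See Appendix F. ∎

The instance is one fixed strongly convex function, with a starting point that may be far from its minimizer. The theorem bounds the disagreement between workers, not the optimization error.

## VI. Relation to Reported Experiments

We ran no experiments. The neural networks trained in [1] lie outside our assumptions, so the comparison is qualitative.

Three findings of [1] agree with the results above. CoCoD-SGD diverged with 256 local steps, and Theorem 2 exhibits such a failure for long rounds. Performance changed abruptly between $\gamma=0$ and $\gamma=0.1$ and little afterwards, which fits the dichotomy. Stragglers harmed OSP more than LOSP, and Theorem 3 shows that compensation can give stability under arbitrary speeds. That theorem requires $\gamma>1/2$, whereas [1] recommends $\gamma=0.2$.

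## VII. Conclusion

We analyzed overlapped Local SGD at step sizes that do not shrink with the number of local steps. On least squares with a common minimizer, and within the LOSP family with $\gamma\in[0,1]$, partial compensation is necessary and sufficient for stability at every $K$. For identical convex workers with $\chi\ge12$, lossless overlap increases the worst-case squared disagreement by a factor $\Theta(\min\{\sqrt\kappa,\eta LK\})$, and a one-parameter rule attains this. We do not know whether the threshold $\kappa<4$ for LOSP is sharp. Workers with different minimizers and server momentum are not treated.

## Appendix A: Proof of General Lemmas

Let $f_0,\dots,f_{K-1}$ satisfy $0\preceq\nabla^2f_k\preceq LI$, and let $\eta L\le1$. Consider two independent SGD runs $v_k$ and $v_k'$ from fixed starting points, both using $f_k$ at step $k$. Their noises are $\xi_k$ and $\xi'_k$, and the second run may be noise-free. Put $w_k=v_k-v_k'$ and $p_k=\nabla f_k(v_k)-\nabla f_k(v_k')$. Define
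$$\mathcal D=\eta\sum_{k<K}\mathbb E\langle p_k,w_k\rangle,\qquad \mathcal M=\sum_{k<K}\mathbb E\|w_{k+1}-w_k\|^2,\qquad \mathcal S=\eta^2\sum_{k<K}\mathbb E\big(\|\xi_k\|^2+\|\xi'_k\|^2\big).$$
We write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 7.** *We have*
$$\mathbb E\|w_K\|^2=\|w_0\|^2-2\mathcal D+\mathcal M,\qquad \operatorname{Var}(w_K)\le\mathcal S\le\mathcal M\le\eta L\mathcal D+\mathcal S,\tag{14}$$
$$\mathbb E\|w_0-w_K\|^2\le\eta LK\,\mathcal D+\mathcal M.\tag{15}$$

*Proof.* The identity follows by expanding $\|w_{k+1}\|^2$ and summing. Next, $\mathcal M=\eta^2\sum_k\mathbb E\|p_k\|^2+\mathcal S$, and cocoercivity gives $\|p_k\|^2\le L\langle p_k,w_k\rangle$.

Let $\hat v_k$ be the noise-free run from $v_0$. A gradient step is nonexpansive, so
$$\mathbb E\|v_{k+1}-\hat v_{k+1}\|^2\le\mathbb E\|v_k-\hat v_k\|^2+\eta^2\mathbb E\|\xi_k\|^2 .$$
Hence $\operatorname{Var}(v_K)\le\eta^2\sum_k\mathbb E\|\xi_k\|^2$. The same holds for the second run, and independence gives $\operatorname{Var}(w_K)\le\mathcal S$.

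Finally, $\|w_0-\mathbb Ew_K\|^2\le K\eta^2\sum_k\mathbb E\|p_k\|^2\le\eta LK\mathcal D$. Adding the variance proves (15). □

The next lemma replaces $\eta LK$ in (15) by a constant independent of $K$.

**Lemma 8.** *Suppose $H\preceq\nabla^2f_k\preceq\kappa H$ for all $k$, where $H\succeq0$ and $1<\kappa<\infty$. Then*
$$\mathbb E\|w_0-w_K\|^2\le2\sqrt\kappa\,\mathcal D+c_\kappa\mathcal M,\qquad c_\kappa=1+\frac{2\sqrt\kappa}{\sqrt\kappa-1}.\tag{16}$$

*Proof.* Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. Integrating the Hessian along a segment gives $p_k=Aw_k$ with $H\preceq A\preceq\kappa H$. In particular, $p_{k,j}=0$ if $\lambda_j=0$.

On the range of $H$, the matrix $G=H^{-1/2}AH^{-1/2}$ has spectrum in $[1,\kappa]$. Thus $G^2+\kappa I\preceq(1+\kappa)G$. Evaluating this at $H^{1/2}w_k$ gives
$$\sum_{j:\lambda_j>0}\Big(\frac{p_{k,j}^2}{\lambda_j}+\kappa\lambda_jw_{k,j}^2\Big)\le(1+\kappa)\langle p_k,w_k\rangle .$$
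Take expectations, and apply Jensen's inequality and the AM–GM inequality to each term. This yields
$$2\sqrt\kappa\sum_j|\mathbb Ep_{k,j}|\,|\mathbb Ew_{k,j}|\le(1+\kappa)\,\mathbb E\langle p_k,w_k\rangle .\tag{17}$$
The eigenvalues no longer appear.

Interpolate the mean path $\mathbb Ew_{k+1}=\mathbb Ew_k-\eta\mathbb Ep_k$ linearly. Let $D_j$ and $U_j$ be the total decrease and total increase of the square of its $j$-th coordinate. Put $D=\sum_jD_j$ and $U=\sum_jU_j$.

Step $k$ contributes at most $2\eta|\mathbb Ep_{k,j}||\mathbb Ew_{k,j}|+\eta^2(\mathbb Ep_{k,j})^2$ to $D_j+U_j$. By (17) and (14),
$$D+U\le\frac{1+\kappa}{\sqrt\kappa}\mathcal D+\mathcal M,\qquad D-U=\|w_0\|^2-\|\mathbb Ew_K\|^2\ge2\mathcal D-\mathcal M.\tag{18}$$

Suppose coordinate $j$ moves from $a$ to $b$. If $ab\ge0$, then $(a-b)^2\le|a^2-b^2|=|D_j-U_j|$. Otherwise the coordinate passes through zero, so $D_j\ge a^2$ and $U_j\ge b^2$. In both cases $|a-b|\le\sqrt{D_j}+\sqrt{U_j}$. The Cauchy–Schwarz inequality now gives
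$$\|w_0-\mathbb Ew_K\|^2\le\frac{2\sqrt\kappa}{\sqrt\kappa+1}D+\frac{2\sqrt\kappa}{\sqrt\kappa-1}U=\frac{2\kappa(D+U)-2\sqrt\kappa\,(D-U)}{\kappa-1}.$$
By (18), this is at most $2\sqrt\kappa\,\mathcal D+(c_\kappa-1)\mathcal M$. Adding $\operatorname{Var}(w_K)\le\mathcal M$ proves (16). □

In Appendices B–D we set $\omega_\star=0$ and write $x_t=\omega_{t+1}$, so that $x_{t+1}=x_t-\bar\Delta_t$. In Appendices B and D we apply the lemmas to one worker in one round, conditionally on the past, with the second run resting at $0$. Then $w_0=y$, $w_K=u$ and $w_0-w_K=\Delta$. Assumption 1 and convexity give
$$\mathcal S\le\eta L\mathcal D+\eta^2K\sigma^2,\qquad \mathcal M\le2\eta L\mathcal D+\eta^2K\sigma^2,\qquad \eta\sum_{k<K}\mathbb E[F_i(v_k)-F_i(0)]\le\mathcal D.\tag{19}$$

## Appendix B: Proof of Theorem 1

The state $Z_t=(x_t,y_t)$ evolves by
$$x_{t+1}=x_t-\bar\Delta_t,\qquad y_{t+1}=x_t-\gamma\Delta_t .\tag{20}$$
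Let $\|Z\|^2=\|x\|^2+\|y\|^2$, and let $Q$ act on tuples by $(Qy)^i=Q_iy^i$. Note that $0\preceq Q\preceq I$.

**Lemma 9.** *Run (20) with $\Delta_t=Qy_t$ from any state $Z_0$. Then*
$$\mathcal E(Z_0):=\sum_{t\ge0}\|y_t\|_Q^2\le\frac2\theta\|Z_0\|^2 .$$

*Proof.* Put $c=1-\gamma$ and $W=Q(I-Q)\succeq0$. For $t\ge1$ we evaluate $I_t=\langle\Delta_t+c\Delta_{t-1},u_t\rangle$ in two ways.

Since $u_t=(I-Q)y_t$,
$$I_t=\|y_t\|_W^2+c\langle y_{t-1},Wy_t\rangle\ge\gamma\|y_t\|_W^2+\tfrac c2\big(\|y_t\|_W^2-\|y_{t-1}\|_W^2\big).$$
Since also $u_t=x_{t-1}-\gamma\Delta_{t-1}-\Delta_t$,
$$\begin{aligned}I_t={}&\tfrac12\big(\|x_t\|^2-\|x_{t+1}\|^2\big)+\tfrac c2\big(\|x_{t-1}\|^2-\|x_t\|^2\big)\\&-\tfrac12\|\bar\Delta_t\|^2+\big(\tfrac c2-\theta\big)\|\bar\Delta_{t-1}\|^2-\|\tilde\Delta_t\|^2-\theta\|\tilde\Delta_{t-1}\|^2-\langle\tilde\Delta_t,\tilde\Delta_{t-1}\rangle .\end{aligned}$$
The second line is at most $-\frac12\|\Delta_t\|^2+(\frac12-\theta)\|\Delta_{t-1}\|^2$. Define
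$$V_t=\tfrac12\|x_{t+1}\|^2+\tfrac c2\|x_t\|^2+\tfrac c2\|y_t\|_W^2+\big(\tfrac12-\theta\big)\|\Delta_t\|^2\ge0 .$$
Because $\|y_t\|_W^2+\|\Delta_t\|^2=\|y_t\|_Q^2$ and $\gamma\ge\theta$, the two evaluations give $V_t+\theta\|y_t\|_Q^2\le V_{t-1}$.

Moreover, $V_0\le\frac32\|Z_0\|^2$. Hence $\mathcal E(Z_0)\le\|y_0\|^2+V_0/\theta\le2\|Z_0\|^2/\theta$, where we used $\theta\le1/4$. □

*Proof of Theorem 1.* The losses are quadratic, so $\Delta_t=Qy_t+\zeta_t$, where $\zeta_t$ has conditional mean zero. Let $s=\eta^2\sigma^2\frac1P\sum_iK^i$. Let $\mathbb E_t$ condition on the start of round $t$, and average $\mathcal D$, $\mathcal M$ and $\mathcal S$ over the workers.

By (14) and Jensen's inequality,
$$2\mathcal D-\mathcal M\le\|y_t\|^2-\|(I-Q)y_t\|^2\le2\|y_t\|_Q^2 .$$
Together with (19), this gives
$$\mathcal D\le2\|y_t\|_Q^2+s,\qquad \mathbb E_t\|\zeta_t\|^2\le\mathcal S\le2\eta L\|y_t\|_Q^2+2s.\tag{21}$$

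The function $\mathcal E$ is a quadratic form. The noise adds to the next state the centered vector $(-\bar\zeta_t,-\gamma\zeta_t)$, whose squared norm is at most $2\|\zeta_t\|^2$. Write $E_t=\mathbb E\,\mathcal E(Z_t)$ and $Y_t=\mathbb E\|y_t\|_Q^2$. Lemma 9, (21) and $\eta L\le\theta/16$ yield
$$E_{t+1}\le E_t-Y_t+\frac4\theta\mathbb E\|\zeta_t\|^2\le E_t-\frac12Y_t+\frac{8s}\theta .\tag{22}$$
Since $E_0\le4B^2/\theta$, we obtain $\sum_{t<N}Y_t\le(8B^2+16Ns)/\theta$.

By (21), $\mathbb E\|\Delta_t\|^2\le\frac{33}{32}Y_t+2s$. By (3),
$$\|\omega_t\|_{\bar Q}^2\le2\|y_t\|_Q^2+2\|\Delta_{t-1}\|^2 .\tag{23}$$
Summing (23) and the first bound of (21), and using $Ns=\eta^2\sigma^2T$, proves (6).

Now let $\sigma=0$. From $\|Z_{t+1}\|^2\le4\|x_t\|^2+4\|\Delta_t\|^2$, (23) and (22), we get
$$\mu\,\mathbb E\|Z_{t+1}\|^2\le13(Y_t+Y_{t+1})\le26(E_t-E_{t+2}).$$
By Lemma 9, $E_{t+2}\le E_{t+1}\le\frac{52}{\theta\mu}(E_t-E_{t+2})$. Hence $E_{t+2}\le E_t/(1+\theta\mu/52)$. Since $\mathbb E\|\omega_{t+2}\|^2\le26E_t/\mu$, this proves (7). □

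## Appendix C: Proof of Theorem 2

*Proof.* Let $\Pi_j$ project onto the eigenspace of $\lambda_j$, and put $h_j=\eta\lambda_j\le1/2$.

**Variance of one round.** For $v'=(I-\eta zz^\top)v$, the Gaussian fourth-moment formula gives
$$\mathbb E\|\Pi_jv'\|^2=(1-2h_j+2h_j^2)\|\Pi_jv\|^2+\eta^2n_j\lambda_j\|v\|_H^2 .$$
For $\{j,l\}=\{1,2\}$, it follows that
$$\mathbb E\|\Pi_jv'\|^2\ge(1-h_j)^2\|\Pi_jv\|^2+n_jh_1h_2\|\Pi_lv\|^2 .$$

Iterate this nonnegative recursion $K$ times. The path that stays in block 1 has weight $(1-h_1)^{2K}$, which accounts exactly for the squared mean of $\Pi_1v_K$. Consider also the paths that stay in block 1 for $a$ steps, move to block 2, and return to block 1 with $b$ steps left. Here $0\le a,b<M:=\lceil1/(2h_1)\rceil$.

Since $n_1n_2h_2^2\le1$, condition (8) gives $K\ge2/h_1\ge2M$, so these paths exist. Both $(1-h_1)^{2a}$ and $(1-h_1)^{2b}$ are at least $(1-h_1)^{1/h_1}\ge1/4$. The total weight of these paths is therefore at least
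$$\frac{M^2}{16}\,n_1n_2h_1^2h_2^2(1-h_2)^{2K}\ge\nu .$$

From now on, project every vector by $\Pi_1$, and put $q=1-(1-h_1)^K$. Conditionally on the past,
$$\Delta_t^i=qy_t^i+\zeta_t^i,\qquad \mathbb E_t\zeta_t^i=0,\qquad \mathbb E_t\|\zeta_t^i\|^2\ge\nu\|y_t^i\|^2,$$
and the $\zeta_t^i$ are independent across workers. Since
$$1-h_1\le e^{-h_1/2}(1-h_1/2)\le e^{-h_1/2}(1-h_2)^2,$$
condition (8) gives $1-q\le\nu/(8P)$. In particular, $q\ge7/8$ and $q^2\ge1-\nu/(4P)$.

**The case $\gamma=0$.** Here $\omega_{t+2}=\omega_{t+1}-q\omega_t-\bar\zeta_t$. Define the positive definite form
$$V_t=\|\omega_{t+1}\|^2-\langle\omega_t,\omega_{t+1}\rangle+q\|\omega_t\|^2\le\tfrac32\big(\|\omega_t\|^2+\|\omega_{t+1}\|^2\big).$$
Without noise, direct substitution gives $V_{t+1}=qV_t$. With noise, $\mathbb EV_{t+1}\ge q\,\mathbb EV_t+\frac\nu P\mathbb E\|\omega_t\|^2$. Applying this twice,
$$\mathbb EV_{t+2}\ge\Big(q^2+\frac{2q\nu}{3P}\Big)\mathbb EV_t\ge\Big(1+\frac\nu{3P}\Big)\mathbb EV_t .$$
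Since $V_0=q\|\omega_0\|^2>0$, the claim follows.

**The case $\gamma=1$.** Here $\tilde y_{t+1}=-q\tilde y_t-\tilde\zeta_t$. Independence gives
$$\mathbb E_t\|\tilde\zeta_t\|^2=(1-1/P)\,\mathbb E_t\|\zeta_t\|^2\ge\tfrac\nu2\|y_t\|^2 .$$
Thus $\mathbb E\|\tilde y_1\|^2>0$, and $\mathbb E\|\tilde y_t\|^2$ grows in each round by a factor of at least $q^2+\nu/2\ge1+\nu/(3P)$. Finally, $\mathbb E\|\omega_{t+2}\|^2\ge\mathbb E\|\bar\zeta_t\|^2\ge\frac\nu P\mathbb E\|\tilde y_t\|^2$. □

## Appendix D: Proof of Theorem 3

*Proof.* We first show that both rules satisfy, along every sample path,
$$2\sum_{t<N}\langle\Delta_t,y_t\rangle\le B^2+(1+\tau)\sum_{t<N}\|\Delta_t\|^2 .\tag{24}$$
Put $e_t=y_t-x_t$. Then
$$2\langle\Delta_t,y_t\rangle=\|x_t\|^2-\|x_{t+1}\|^2+\|\bar\Delta_t\|^2+2\langle\Delta_t,e_t\rangle .$$

For LOSP, $e_t=(1-\gamma)\bar\Delta_{t-1}-\gamma\tilde\Delta_{t-1}$. Hence
$$\sum_{t<N}\langle\Delta_t,e_t\rangle\le\sum_{t<N}\big[(1-\gamma)\|\bar\Delta_t\|^2+\gamma\|\tilde\Delta_t\|^2\big],$$
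which gives (24).

For DOSP, $e_0=0$, $\bar e_t=0$ and $e_{t+1}=(1-\beta)e_t-\tilde\Delta_t$. Hence
$$2(1-\beta)\langle\Delta_t,e_t\rangle=(1-\beta)^2\|e_t\|^2-\|e_{t+1}\|^2+\|\tilde\Delta_t\|^2,$$
and summing gives (24).

Let $\mathcal D^+$ and $\mathcal M^+$ be the expectations of $\mathcal D$ and $\mathcal M$, averaged over workers and summed over rounds. Substitute $2\langle\Delta,y\rangle=\|y\|^2-\|u\|^2+\|\Delta\|^2$ into (24). By (14) and Lemma 8,
$$2\mathcal D^+-\mathcal M^+\le B^2+\tau\sum_{t<N}\mathbb E\|\Delta_t\|^2\le B^2+2\tau\sqrt\kappa\,\mathcal D^++c_\kappa\mathcal M^+ .$$
Put $\delta=1-\tau\sqrt\kappa>0$. If $\eta L\le\delta/(2+2c_\kappa)$, then (19) gives
$$\delta\mathcal D^+\le B^2+(1+c_\kappa)\eta^2\sigma^2T .$$

By (19), this bounds $\eta\mathcal L_N$ and $\mathcal M^+$. By Lemma 8, it also bounds $\sum_t\mathbb E\|\Delta_t\|^2$. The formulas for $e_t$ show that $\sum_t\|e_t\|^2$ is at most $\sum_t\|\Delta_t\|^2$ for LOSP, and at most $\beta^{-2}\sum_t\|\Delta_t\|^2$ for DOSP. This proves (9). □

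## Appendix E: Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Fix $i\ne j$ and condition on the start of round $t$. Put $s=\eta^2K\sigma^2$, $a=1+\eta\rho$ and $\Phi=F+\frac\rho2\|\cdot\|^2$.

The rescaled iterates $a^{-k}v_{t,k}^i$ form an SGD run with step size $\eta$ on the losses $f_k(v)=a^{-2k-1}\Phi(a^kv)$. The noise variance is at most $\sigma^2$. The Hessians of the $f_k$ are those of $\Phi$ divided by $a$. Appendix A therefore applies to $w_k=a^{-k}(v_{t,k}^i-v_{t,k}^j)$, and (14) gives
$$\mathcal M\le\mathcal D+2s,\qquad \mathbb E_t\|w_K\|^2\le\|w_0\|^2-\mathcal D+2s .$$

If $\chi=\eta LK$, use (15). Otherwise use Lemma 8 with $\max\{\kappa,4\}$ in place of $\kappa$, for which $c_\kappa\le5$. In both cases,
$$\mathbb E_t\|w_0-w_K\|^2\le(2\chi+4)\mathcal D+5\mathcal M\le(2\chi+9)\mathcal D+10s .$$

Put $b=\beta a^{-K}$. Then $b\le1/10$ and $b(2\chi+9)\le1-b$. We use the identity
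$$\|w_K-bw_0\|^2=(1-b)\|w_K\|^2+b\|w_0-w_K\|^2-b(1-b)\|w_0\|^2 .$$
After substituting the two bounds, the coefficient of $\mathcal D$ is nonpositive. Hence
$$\mathbb E_t\|w_K-bw_0\|^2\le(1-b)^2\|w_0\|^2+2.8s .$$

By (5), $y_{t+1}^i-y_{t+1}^j=a^K(w_K-bw_0)$. Also $a^K\le e^{\beta/3}\le1+\beta/2\le1.05$. Therefore
$$\mathbb E\|y_{t+1}^i-y_{t+1}^j\|^2\le(1-\beta/2)^2\,\mathbb E\|y_t^i-y_t^j\|^2+3.1s .$$
The difference starts at zero, so it stays below $3.2s/\beta$. Within a round, (14) applied to the first $k$ steps gives
$$\mathbb E\|v_{t,k}^i-v_{t,k}^j\|^2\le1.05^2\,(3.2s/\beta+2s)\le4s/\beta .\qquad\square$$

*Proof of Corollary 5.* Since DOSP is lossless, the average $\bar v$ is unchanged by synchronization. Let $p=\frac1P\sum_i\nabla F(v^i)$, and let $\bar v_+$ be the average after one step. Smoothness and $\eta L\le1$ give, conditionally on the current iterates,
$$\mathbb EF(\bar v_+)\le F(\bar v)-\frac\eta2\|\nabla F(\bar v)\|^2+\frac\eta2\|p-\nabla F(\bar v)\|^2+\frac{\eta^2L\sigma^2}{2P}.$$
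The vector $p-\nabla F(\bar v)$ is the average over $i$ of $\nabla F(v^i)-\nabla F(\bar v)-\nabla^2F(\bar v)(v^i-\bar v)$. Its squared norm is thus at most $\Gamma^2\|\tilde v\|^2$.

Since $\|\tilde v\|^2=\frac1{2P^2}\sum_{i,j}\|v^i-v^j\|^2$, (10) gives $\mathbb E\|\tilde v\|^2\le2s/\beta$. Summing over all steps proves (11). To obtain (12), take
$$\eta=\min\left\{\frac1L,\ \frac\beta{3\rho K},\ \sqrt{\frac{P\delta_F}{L\sigma^2NK}},\ \Big(\frac{\beta\delta_F}{\Gamma^2\sigma^2NK^2}\Big)^{1/3}\right\}.\qquad\square$$

## Appendix F: Proof of Theorem 6

We build a loss that, in each round, either reverses one component of the disagreement or leaves its sign unchanged. A lossless rule must choose its correction before learning which occurs.

*Proof.* **Step 1: rotation with little contraction.** Put $a=64/(\chi K)$ and $h=\chi/(2K)$. The hypotheses give
$$K\ge12,\qquad a<h,\qquad 2h\le\eta L\le1,\qquad \frac{2h}{a/4}=\frac{\chi^2}{16}\le\kappa .$$
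Let $\psi$ and $\psi'$ be unit vectors in $\mathbb R^2$ at angle $\pi/K$. Choose an orthonormal basis in which $\psi'=(1,0)$ and $\psi=(\cos\frac\pi K,\sin\frac\pi K)$. Define
$$M=\begin{pmatrix}a&-b\\-b&h\end{pmatrix},\qquad b=(1-a)\tan\frac\pi K\le\frac4K .$$
Then $(I-M)\psi'=\varrho\psi$ with $\varrho=(1-a)/\cos(\pi/K)\ge1-a$. Since $\det M\ge ah/2$ and $\operatorname{tr}M<2h$, the eigenvalues of $M$ lie in $J=(a/4,2h)$. Because $\varrho=\|(I-M)\psi'\|$, the number $1-\varrho$ lies in $J$ as well.

Draw independent uniform signs $\epsilon_0,\dots,\epsilon_{N-1}$, and number the steps by $n=tK+k$. Start from a unit vector $\psi_0$.

- If $\epsilon_t=-1$, each step of round $t$ turns $\psi_n$ by $\pi/K$. We let $M_n$ be the matrix above for $(\psi,\psi')=(\psi_n,\psi_{n+1})$.
- If $\epsilon_t=1$, we set $\psi_{n+1}=\psi_n$ and $M_n=(1-\varrho)I$.

In both cases,
$$(I-M_n)\psi_{n+1}=\varrho\psi_n,\qquad \psi_{(t+1)K}=\epsilon_t\psi_{tK}.\tag{25}$$

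**Step 2: one fixed loss.** Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^3$, and put $S_n=\operatorname{diag}(M_n-hI,0)$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $r,\varepsilon>0$, define
$$\varphi_n(w)=\tfrac12w^\top S_nw\;\phi\big(\varepsilon\ln(\|w\|/r)\big).$$
This function is quadratic for $\|w\|\le r$ and vanishes for $\|w\|\ge re^{1/\varepsilon}$. Its Hessian is $\phi(\cdot)S_n+O(\varepsilon)$, uniformly in $w$ and $r$. Since $J$ is open, we can fix $\varepsilon$ so that $hI+\nabla^2\varphi_n$ always has its spectrum in $J$.

Let $z_n=(1-h)^n\omega_0$ for $0\le n\le NK$. Take $\omega_0$ so long that the balls of radius $re^{1/\varepsilon}$ around these points are disjoint. Set
$$\eta F(v)=\frac h2\|v\|^2+\sum_{n<NK}\varphi_n(v-z_n).$$
Assumption 2 holds with $\rho=0$ and $H=\frac a{4\eta}I$. Let the noise be uniform on the circle of radius $\sigma$ in the first two coordinates.

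If a worker is at $z_n+w$ at step $n$, with $\|w\|\le r$, then it moves to
$$z_{n+1}+\big(I-\operatorname{diag}(M_n,h)\big)w-\eta\xi .\tag{26}$$
What it observes at this step does not depend on the signs of later rounds.

**Step 3: the workers stay in the quadratic regions.** Suppose that (13) fails for every $r$ and every choice of signs. From now on, expectations include the signs, and $o(1)$ refers to $r\to\infty$.

Let $G_t$ be the event that $\|y_l^i-y_l^j\|\le r/2$ for all $i,j$ and all $l\le t$. Let $G_{-1}$ be the sure event. Markov's inequality gives $\Pr(G_N)=1-o(1)$.

Take $r\ge2\eta\sigma NK$. On $G_t$, induction over the steps of rounds $0,\dots,t$ shows that
$$\|\bar v_n-z_n\|\le\eta\sigma n,\qquad \|v_n^i-z_n\|\le r/2+\eta\sigma n\le r .$$
Indeed, the matrix in (26) is a contraction, each noise term has length $\eta\sigma$, and the rule preserves the average. So (26) applies throughout these rounds. It follows that $\mathbf 1_{G_t}$ and $m_t\mathbf 1_{G_t}$ depend only on the rule's own randomness and on the signs and noise of rounds before $t$.

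**Step 4: the corrections cannot cancel the noise.** Put $e_t=\langle\psi_{tK},y_t^1-y_t^2\rangle$. By (4), (25), (26) and the symmetry of $M_n$, on $G_t$ we have
$$e_{t+1}=\varrho^Ke_t+\zeta_t+\epsilon_t\langle\psi_{tK},m_t^1-m_t^2\rangle,\tag{27}$$
where
$$\zeta_t=-\eta\sum_{k<K}\varrho^{K-1-k}\langle\psi_{tK+k+1},\xi_{t,k}^1-\xi_{t,k}^2\rangle .$$
The noise is rotation invariant in the plane. Hence $\zeta_t$ is centered and independent of the signs and of all earlier rounds.

Define $X_0=0$ and $X_{t+1}=\varrho^KX_t+\zeta_t$. These variables are bounded uniformly in $r$. For $n\le\chi K/256$ we have $\varrho^{2n}\ge1-2an\ge1/2$. Therefore
$$\mathbb EX_N^2=\eta^2\sigma^2\sum_{n<NK}\varrho^{2n}\ge\frac{\eta^2K\sigma^2\chi}{512}.$$

Let $c_t=\mathbb E[e_tX_t\mathbf 1_{G_{t-1}}]$. Multiply (27) by $X_{t+1}\mathbf 1_{G_t}$ and take expectations. The last term is integrable because the disagreements have finite second moments. It has mean zero because $\epsilon_t$ is independent of its other factors. Thus
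$$c_{t+1}=\varrho^{2K}\,\mathbb E[e_tX_t\mathbf 1_{G_t}]+\Pr(G_t)\,\mathbb E\zeta_t^2=\varrho^{2K}c_t+\mathbb E\zeta_t^2+o(1).$$
The second equality follows from the Cauchy–Schwarz inequality, since $X_t$ and $\mathbb Ee_t^2$ are bounded and $\Pr(G_t)\to1$.

The sequence $\mathbb EX_t^2$ satisfies the same recursion without the error term, so $c_N=\mathbb EX_N^2+o(1)$. Finally, $c_N^2\le\mathbb Ee_N^2\,\mathbb EX_N^2$ gives
$$\mathbb E\|y_N^1-y_N^2\|^2\ge\mathbb Ee_N^2\ge\frac{\eta^2K\sigma^2\chi}{512}-o(1).$$
For large $r$, this contradicts the assumption that (13) fails for every choice of signs. □
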